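# Audit Strategies with a Fixed Number of Hidden States in Repeated Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated security game with long-run average utilities, a boundedly rational attacker controls each move with probability $\lambda>0$ and otherwise follows a fixed stubborn mixed action. It can pass off deliberate moves as lapses, so a better defense seems to need ever longer records. We show that the defender can make the attacker keep these records and only audit them. Suppose that the stubborn strategy leaves some action unused and that the defender's memory state is hidden. Then the long-run outcomes of any defender strategy can be reproduced to any accuracy, for every $\lambda$, by automata with $Kn$ states. Here $n$ is the number of defender actions and $K$ is an absolute constant. The attacker gains one extra option, which is to play against a fixed mixed action chosen by the defender. Consequently, against a known attacker who optimizes in awareness of its lapses, $3K$ states approach the unrestricted Stackelberg value in every finite game. Against an unknown attacker, $Kn$ states approach the guaranteed utility of any strategy, provided that the fixed action deters every type. The result can fail if the state is public or the stubborn strategy has full support.

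## I. Introduction

Repeated Stackelberg security games model persistent threats, as in moving target defense (MTD) and cyber-physical systems (CPS). Cheng, Chen, and Hong [1] considered an attacker who mixes a best response with a stubborn strategy. For two targets, they compared the strong Stackelberg equilibrium (SSE) strategy with the zero-determinant (ZD) strategies of Press and Dyson [2]. Multiple targets with a rational attacker were treated in [3]. In both works the SSE is taken over memory-one strategies. This leaves open how much memory the defender needs in order to compete with all strategies.

For a known and fully rational attacker, the unrestricted value is given by a linear program [4,5]. Lapses make the problem statistical. Radner's review strategies [6] handle them with counters that grow as the required error shrinks. Hellman and Cover [7] showed that a finite automaton, on its own, cannot test between two full-support distributions with vanishing error. If the attacker's type is unknown, the defender must also offer a whole menu of outcomes [8].

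Dimou and McAvoy [9] proved that any enforceable constraint on a single expectation can be enforced by a two-point reactive learning strategy. A menu demands more. Unwanted outcomes must be excluded, while all wanted ones remain available. Hidden memory is also known to be powerful in the Big Match when a clock is provided [10]. Our defender has no clock.

The idea of entrusting counters to an unreliable party comes from Freivalds [11] and Condon and Lipton [12]. Dimitrijevs and Yakaryılmaz [13] extended it to all languages by using real transition probabilities. These verifiers compare exponentially small probabilities and restart until they reach a verdict, and a dishonest prover can postpone the verdict indefinitely. In a repeated game, postponing the verdict is itself a successful attack. We introduce a representation of numbers for which the probability of detecting a false record has an absolute lower bound.

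The contributions are as follows.

- We construct *audit strategies*. If the stubborn strategy leaves an action unused, $Kn$ hidden states implement any menu to any accuracy, up to the added option of playing against a fixed threat (Theorem 1). We know of no earlier bound for general menus that is independent of the accuracy.
- Under the same assumption, an absolute number of states approaches the unrestricted value against a known attacker (Theorem 2). For an unknown attacker, $Kn$ states suffice when the types have a common threat (Theorem 3).
- We show that neither secrecy nor the assumption can be dropped. In a class of games, $N$ public states lose at least $c/N$. If the stubborn strategy has full support, $N$ hidden states lose at least an exponentially small amount (Theorem 4).

## II. Repeated Stackelberg Security Game

The defender and the attacker have finite action sets $\mathcal D$ and $\mathcal A$, with $n=|\mathcal D|\ge2$ and $|\mathcal A|\ge2$. At each stage they move simultaneously and then observe the resulting pair in $\mathcal S=\mathcal D\times\mathcal A$. The utilities $U_d,U_a:\mathcal S\to\mathbb R$ are arbitrary and extend linearly to the simplex $\Delta\mathcal S$. Thus any number of targets and resources is allowed. There are no side payments or messages.

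A defender strategy $\pi_d$ maps histories to $\Delta\mathcal D$ and is announced before play.

**Definition 1.** An *$N$-state automaton* has $N$ states, an initial state, a mixed action for each state, and a random transition depending on the state and the last pair in $\mathcal S$. It is *hidden* if the attacker observes only the actions, and *public* if the attacker also observes the state.

In both cases the attacker knows the automaton's full description. Automata are hidden unless stated otherwise. A memory-$k$ strategy is a public automaton with $|\mathcal S|^k$ states. This includes the ZD and SSE strategies of [1,3].

## III. Boundedly Rational Attacker

Fix a stubborn strategy $\pi_a^*\in\Delta\mathcal A$. An attacker with rationality $\lambda\in(0,1]$ can produce exactly the mixed actions in
$$Y_\lambda=\{\lambda y+(1-\lambda)\pi_a^*:\ y\in\Delta\mathcal A\}.$$
A *$\lambda$-strategy* $\pi_a$ maps histories to $Y_\lambda$. Private randomization adds nothing, since $Y_\lambda$ is convex. The feasible outcomes form the polytope
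$$F_\lambda=\operatorname{conv}\{x\otimes y:\ x\in\Delta\mathcal D,\ y\in Y_\lambda\}.$$
Both $Y_\lambda$ and $F_\lambda$ increase with $\lambda$.

**Assumption 1.** There is an action $\hat a$ with $\pi_a^*(\hat a)=0$.

This holds when the stubborn attacker stays on one target, the case that motivates [1]. We call an occurrence of $\hat a$ a *knock*.

**Definition 2.** Let $\nu_t(\pi_d,\pi_a)\in\Delta\mathcal S$ be the expected empirical distribution of the first $t$ stages. The *outcome set* $O_\lambda(\pi_d)\subseteq F_\lambda$ is the closed convex hull of the limit points of $\nu_t(\pi_d,\pi_a)$ over all $\lambda$-strategies.

An attacker of type $\theta=(\lambda,U_a)$ selects a maximizer of $U_a$ in $O_\lambda(\pi_d)$. Let $\overline W_\theta(\pi_d)$ and $\underline W_\theta(\pi_d)$ be the largest and smallest values of $U_d$ among these maximizers. The first uses SSE tie-breaking. The second is guaranteed however ties are broken.

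This model differs from [1] in two respects besides memory. Our stubborn strategy does not depend on the last stage. Also, our attacker anticipates its own lapses, whereas [1] mixes in a best response computed without them.

## IV. Performance of Audit Strategy

We first define audit strategies and prove that they implement arbitrary menus. We then derive the defender's utility.

### A. Audit Strategy for the Defender

Let $\Sigma$ be a finite alphabet and $\Gamma=\{0,1,\#,+,\mathsf{end},\mathsf{quit},\mathsf{err}\}$. A *transcript* is a finite word over the disjoint union $\Sigma\cup\Gamma$ that finishes at its first occurrence of $\mathsf{end}$, $\mathsf{quit}$, or $\mathsf{err}$. Its *payload* is its subsequence of letters from $\Sigma$. A *verifier* is a probabilistic finite automaton that reads a transcript once and may stop with an *alarm*. It always does so on reading $\mathsf{err}$.

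**Definition 3.** Fix a nonempty $\mathcal D'\subseteq\mathcal D$, a verifier with $\Sigma=\mathcal D'\times\mathcal A$, a *threat* $x^\circ\in\Delta\mathcal D$, and $\gamma,\zeta\in(0,1)$. Number the elements of $\mathcal D'\cup(\Gamma\setminus\{\mathsf{err}\})$ modulo $k=|\mathcal D'|+6$. The *audit strategy* starts in IDLE and has the following modes.

- **IDLE.** Play $x^\circ$. A knock begins an *episode*: reset the verifier and enter LISTEN with a counter equal to $0$.
- **LISTEN.** Play $x^\circ$. With probability $\zeta$, feed $\mathsf{err}$ to the verifier. Otherwise, if there is no knock, increase the counter modulo $k$. If there is a knock, take the element named by the counter and reset the counter. An action $d$ leads to PLAY($d$), and any other element is fed to the verifier.
- **PLAY($d$).** Play $d$. With probability $\gamma$, feed the pair of this stage to the verifier and enter SIGNAL($d$).
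- **SIGNAL($d$).** Play a fixed action other than $d$ for one stage. Return to LISTEN with counter $0$.
- **PUNISH.** Play $x^\circ$. With probability $\zeta$, enter IDLE.

An alarm ends the episode and leads at once to PUNISH. Reading $\mathsf{end}$ or $\mathsf{quit}$ without an alarm ends it and leads to IDLE.

Thus the attacker requests long periods of play, and one stage of each period is sampled. Between the periods, the attacker writes its records through the timing of its knocks.

### B. Existence of Audit Strategy

The following lemma provides a verifier of fixed size for any finite set of admissible samples. Its proof is in Appendix B.

**Lemma 1.** There is an absolute constant $K_0$ with the following property. Let $T\ge2$, $\mathcal L\subseteq\Sigma^T$, and $\eta\in(0,1)$. Put $T_1=\lceil32T^2/\eta\rceil$ and $R=T_1/\eta$. Then there are $\alpha\in(0,1/R]$ and a verifier with at most $K_0$ states such that:

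(a) Every $w\in\Sigma^T$ has an *honest transcript* with payload $w$, in which the part before $w_{i+1}$ depends only on $w_1,\dots,w_i$. Its alarm probability is at most $\alpha$ if $w\in\mathcal L$, and at most $(1+R)\alpha$ otherwise.

(b) On every transcript, the part $w'$ of the payload that has been read when the verifier stops satisfies
$$\mathbb E\big[\,|w'|\,\mathbf 1\{w'\notin\mathcal L\}\big]\le\frac{\eta}{\alpha}\,\mathbb P(\text{alarm}).$$

Part (b) charges the attacker in proportion to the amount of inadmissible play, however long the transcript is.

**Definition 4.** A *menu* is a family of compact convex sets $\mathcal M_\lambda\subseteq F_\lambda$, possibly empty, that increases with $\lambda\in(0,1]$. It *uses* $\mathcal D'$ if all its outcomes are supported on $\mathcal D'\times\mathcal A$.

The outcome sets $O_\lambda(\pi_d)$ of any strategy form a menu. Write $X^\varepsilon$ for the $\varepsilon$-neighborhood of a set $X$. The main theorem is proved in Appendix C.

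**Theorem 1.** There is an absolute constant $K$ such that the following holds under Assumption 1. For every menu using a nonempty set $\mathcal D'$ and every $x^\circ\in\Delta\mathcal D$, there are audit strategies $\pi_d^1,\pi_d^2,\dots$, each with at most $K|\mathcal D'|$ hidden states, such that for all $\lambda\in(0,1]$ and $\varepsilon>0$,
$$\mathcal M_\lambda\subseteq O_\lambda(\pi_d^j)^\varepsilon,\qquad O_\lambda(\pi_d^j)\subseteq\operatorname{conv}\big(\mathcal M_\lambda\cup(x^\circ\otimes Y_\lambda)\big)^\varepsilon$$
whenever $j$ is sufficiently large.

Like the ZD relation, the second inclusion holds whatever the attacker wants. The number of states does not depend on the accuracy, the attacker's rationality, or the memory of the strategy being imitated.

**Remark 1.** The threat may be any $N$-state automaton $\tau$, at the cost of a factor $N$ in the number of states. Then $x^\circ\otimes Y_\lambda$ is replaced by the closed convex hull $Z_\lambda$ of the limit points of $\nu_t(\tau,\pi_a)$, where the initial state and the $\lambda$-strategy may vary with $t$. In this sense, memory beyond $Kn$ states is needed only for punishing.

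### C. Audit Strategy in Two Special Cases

**When $\lambda=1$**, the stubborn strategy is irrelevant and can be chosen to satisfy Assumption 1. Taking $\mathcal M_\lambda$ empty for $\lambda<1$ gives the following.

**Corollary 1.** Every closed convex subset of $\Delta\mathcal S$ that contains $x^\circ\otimes\Delta\mathcal A$ for some $x^\circ$ is a Hausdorff limit of outcome sets $O_1$ of automata with at most $Kn$ states.

A ZD strategy confines the outcome to a hyperplane. An audit strategy can approximate any convex region that contains a threat.

**When the type $\theta=(\lambda,U_a)$ is known**, define
$$v_\theta=\min_{x\in\Delta\mathcal D}\max_{y\in Y_\lambda}U_a(x\otimes y),\qquad V_\theta=\max\{U_d(\mu):\ \mu\in F_\lambda,\ U_a(\mu)\ge v_\theta\}.$$
This is the program of [4,5] with lapses included. The next two theorems are proved in Appendix D.

**Theorem 2.** Under Assumption 1, the supremum of $\overline W_\theta$ over automata with at most $3K$ states equals its supremum over all strategies, and both equal $V_\theta$. If $\max_{F_\lambda}U_a>v_\theta$, the same holds for $\underline W_\theta$.

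Hence a fixed number of secret bits suffices for every number of targets and every positive tolerance.

### D. Audit Strategy in General Case

Now suppose that the defender knows $\pi_a^*$ but neither $\lambda$ nor $U_a$.

**Theorem 3.** Under Assumption 1, fix any strategy $\pi_d$, any $x^\circ$, and any $\varepsilon>0$. There are automata $\pi_d^j$ with at most $Kn$ states such that
$$\liminf_{j\to\infty}\underline W_\theta(\pi_d^j)\ge\underline W_\theta(\pi_d)-\varepsilon$$
for every type $\theta=(\lambda,U_a)$ satisfying
$$\max_{x^\circ\otimes Y_\lambda}U_a\le\max_{O_\lambda(\pi_d)}U_a\qquad\text{and}\qquad\max_{x^\circ\otimes Y_\lambda}U_a<\max_{F_\lambda}U_a.\tag{1}$$

The first condition says that the type does not prefer the threat to $\pi_d$. It holds for every $\pi_d$ if $x^\circ$ attains $v_\theta$. The second says that the threat denies the type its best feasible utility.

Finally, we show that the hypotheses on the defender's state and on $\pi_a^*$ are needed. The proof is in Appendix E, and part (b) adapts the argument of [7].

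**Theorem 4.** Let $0<\lambda<1$. Suppose that $U_d$ has a unique maximizer on $F_\lambda$, namely $\mu^*=e_{d^*}\otimes(\lambda e_{a^*}+(1-\lambda)\pi_a^*)$. Suppose also that some $a'$ satisfies $\pi_a^*(a')>0$ and $U_a(d^*,a')>U_a(d^*,a^*)$. Then there is $c>0$ such that, for all $N$:

(a) Every public $N$-state automaton has $\overline W_\theta\le U_d(\mu^*)-c/N$.

(b) If $\rho=(1-\lambda)\min_a\pi_a^*(a)$ is positive, every hidden $N$-state automaton has $\overline W_\theta\le U_d(\mu^*)-c\rho^{2N}$.

Whenever $U_a(\mu^*)\ge v_\theta$, the benchmark $U_d(\mu^*)$ equals $V_\theta$.

## V. Applications

### A. In MTD Problems

Consider two targets with the following utilities $(U_d,U_a)$, which satisfy the payoff assumption of [1].

| | Attack 1 | Attack 2 |
|---|---|---|
| Protect 1 | $(1,0)$ | $(0,1)$ |
| Protect 2 | $(0,4)$ | $(3,0)$ |

Let $\lambda=1/2$, and let the stubborn attacker choose target 1. The vertices of $F_\lambda$ have utilities $(1,0)$, $(\frac12,\frac12)$, $(0,4)$, and $(\frac32,2)$. Since $v_\theta\le\frac12$, we have $V_\theta=\frac32$. At this optimum the defender protects target 2, and the attacker is tempted to attack target 1 and blame its stubbornness.

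By Theorem 2, $3K$ hidden states approach $\frac32$. By Theorem 4(a), every memory-$k$ strategy loses at least $c4^{-k}$. In particular, ZD and memory-one SSE strategies stay a fixed distance from the optimum. If the stubborn strategy gives a small positive probability to target 2, Theorem 4(b) shows that no fixed number of states approaches the new optimum.

### B. In CPS Problems

Suppose that the administrator can shut the system down, and that this gives every attacker type its lowest possible utility. With this threat, (1) holds for every $\pi_d$, every $\lambda>0$, and every nonconstant $U_a$.

Take any prior on such types for which the expected utilities are defined. Under Assumption 1, Theorem 3 and Fatou's lemma show that the supremum of $\mathbb E\,\underline W_\theta$ is the same over $Kn$-state automata as over all strategies. The latter include strategies that learn the attacker's type from the entire history.

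## VI. Discussion

We have shown that a defender with a hidden state and a suitable threat can transfer its memory to the attacker. The price is paid in time and precision. Our transition probabilities are extremely small, and the attacker needs great patience and a large memory. The theorems concern suprema under the long-run average criterion and give no practical convergence time. We have not optimized $K$.

The trade-off between states and convergence time remains open. So does the exact rate when the stubborn strategy has full support.

## Appendix A: Notations

We write $e_d$ and $e_a$ for point masses, $x\otimes y$ for a product distribution, and $x\otimes Y=\{x\otimes y:y\in Y\}$. Distances are in the $\ell^1$ norm. The *count vector* of a collection of stages or letters records how often each pair in $\mathcal S$ occurs.

We use Hoeffding's inequality in the following form. If each of $m$ successive events has conditional probability at most $p$ given the earlier ones, then at least $(p+\varepsilon)m$ of them occur with probability at most $e^{-2\varepsilon^2m}$.

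## Appendix B: Proof of Lemma 1

**1) Numerals.** Let $C\ge2$ and $J\ge1$ be integers to be chosen. Put $\delta=C^{-J}/4$ and $s=4\delta^2$.

A *numeral* is a word over $\{0,1\}$ followed by $\#$. Split it into groups $0^X1$, ignoring trailing zeros. The verifier colors each $0$ red with probability $\delta$ and blue with probability $\delta$. It colors each $1$ green with probability $s$. All choices are independent, and a group has all the colors of its letters. The first group that is red or green is *decisive*.

The reading uses a bounded number of states and produces two bits:

- $b_-=1$ exactly when the decisive group is green or there is no decisive group.
- $b_+=1$ exactly when the decisive group is both red and blue, or an extra coin of probability $s$ succeeds.

Let $p_\pm=\mathbb P(b_\pm=1)$. We claim that every numeral satisfies
$$p_+p_-\ge\delta^2.\tag{B1}$$

Let $f_i$ be the probability that group $i$ is red, and $S_i$ the probability that no earlier group is decisive. Then $r=\sum_iS_if_i$ is the probability that there is a red decisive group. If $r\ge\frac12$, the Cauchy–Schwarz inequality gives
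$$p_+p_-\ge\Big(\sum_iS_if_i^2\Big)\Big(s\sum_iS_i\Big)\ge sr^2\ge\delta^2.$$
If $r<\frac12$, then $p_-\ge1-r>\frac12$ and $p_+\ge s$. This proves (B1).

Define the *value* of a numeral as the real number $z=\log_C(p_+/\delta)$. By (B1),
$$p_+\ge\delta C^{z},\qquad p_-\ge\delta C^{-z}.\tag{B2}$$

For an integer $0\le j\le J$, consider the numeral $(0^{C^j}1)^m\#$. Each of its groups is red with probability $f\in[\delta C^j/2,\delta C^j]$. Hence $p_+\le s+f$. For large $m$ we also have $p_-\le s/f+(1-f)^m\le2s/f$. Fix such an $m$ and call the result the *standard numeral* for $j$. It satisfies
$$p_+\le16\delta C^{j},\qquad p_-\le16\delta C^{-j}.\tag{B3}$$

**2) Encoding $\mathcal L$.** Number the letters by $\iota:\Sigma\to\{0,\dots,|\Sigma|-1\}$. Put $M=2^{T_1|\Sigma|}$ and $Q=M!$. For a word $w$ of length $m\le T_1$, define
$$\chi(w)=\sum_{i=1}^m2^{T_1\iota(w_i)+m-i},\qquad g(w)=1+Q\chi(w).$$
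The exponents are distinct and determine $w$. Thus $\chi$ is injective and $\chi(w)<M$.

As in Gödel's $\beta$-function, the numbers $g(w)$ are pairwise coprime. Indeed, a prime dividing two of them divides $Q(\chi(w)-\chi(\tilde w))$ and hence $Q$, which is impossible. Put
$$P=\prod_{w\in\mathcal L}g(w),\qquad J=\max\{P,MQ\}.$$
For $1\le|w|\le T_1$, the number $g(w)$ divides $P$ exactly when $w\in\mathcal L$. Moreover, $g(w\sigma)=2g(w)+c_\sigma$, where $c_\sigma=Q2^{T_1\iota(\sigma)}-1$.

A *well-formed* transcript consists of lines $0,\dots,L$ followed by $\mathsf{end}$. Line $0$ consists of two numerals. Every later line consists of an instruction in $\Sigma\cup\{+\}$ and two numerals. All instructions from $\Sigma$ precede all instructions $+$.

The two numbers $u_i,z_i$ in line $i$ are meant to satisfy
$$\begin{aligned}
&u_0=1,&&z_0=1,\\
&u_i=u_{i-1}+z_{i-1}+c_\sigma,\quad&&z_i=u_{i-1}+z_{i-1}+c_\sigma\quad&&\text{for instruction }\sigma,\\
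&u_i=u_{i-1},&&z_i=u_{i-1}+z_{i-1}&&\text{for instruction }+,\\
&&&z_L=P.
\end{aligned}\tag{B4}$$
With payload $w$ and $q$ instructions $+$, the recursion gives $z_L=(q+1)g(w)$.

**3) The verifier.** Put
$$H=2P+4\cdot16^3(2T+2P+3),\qquad L_1=\lceil2RH\rceil.$$
Neither these numbers nor $J$ depend on $C$. Set $\alpha=H\delta^4$ and $\beta=\sqrt\alpha/T$. Choose $C$ so large that
$$R\alpha\le1,\qquad T_1\beta\le1,\qquad L_1\delta^4\le1,\qquad\log_C(RH)<2^{-(T_1+L_1+1)}.$$

The verifier raises an alarm in the following cases.

1. It reads $\mathsf{err}$, or it reads $\mathsf{end}$ and the transcript is not well formed.
2. It reads $\mathsf{quit}$ and a coin of probability $R\alpha$ succeeds.
3. It reads $+$ and a coin of probability $\delta^4$ succeeds.
4. It marks a second payload letter. Each payload letter is marked independently with probability $\beta$.
5. One of the tests described next fires.

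Write each equation of (B4) as $\sum_{i=1}^h\epsilon_it_i+c=0$. Here $h\le3$, $\epsilon_i=\pm1$, $|c|\le J$, and the $t_i$ belong to distinct numerals. Its *test* fires if the $i$th of these numerals produced $b_{\epsilon_i}=1$ for every $i$, and an independent coin of probability $\delta^{4-h}C^c\le1$ succeeds. The negated equation has a test defined in the same way. Tests are run as long as the input is a prefix of a well-formed transcript.

The verifier stores its position in the format, the state of the current reading, the bits of two lines, the test coins of one line, and one bit for rule 4. It tosses the coins involving $c_\sigma$ when it reads $\sigma$, so it never stores a payload letter. Its number of states is therefore bounded by an absolute constant $K_0$.

**4) Proof of (a).** The honest transcript follows (B4) with standard numerals. All its numbers lie in $[1,J]$. After the $T$ payload lines, it uses $P/g(w)-1$ instructions $+$ and then $\mathsf{end}$ if $w\in\mathcal L$. Otherwise it finishes with $\mathsf{quit}$.

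There are at most $2(2T+2P+3)$ tests. By (B3), each fires with probability at most $16^3\delta^4$. Rule 3 contributes at most $P\delta^4$. These contributions total at most $\alpha/2$. Rule 4 contributes at most $T^2\beta^2/2=\alpha/2$. Rule 2 contributes at most $R\alpha$, and only if $w\notin\mathcal L$.

**5) Proof of (b).** Let the full payload $w$ have length $m$. The case $m=0$ is trivial.

Suppose that $m>T_1$, and put $\omega=\min\{1,m\beta\}\ge T_1\beta$. Rule 4 gives $\mathbb E|w'|\le\min\{m,2/\beta\}\le2\omega/\beta$. Each half of $w$ has at least $m/3$ letters, so it contains a mark with probability at least $\omega/4$. Hence $\mathbb P(\text{alarm})\ge\omega^2/16$, and
$$\frac{\mathbb E|w'|}{\mathbb P(\text{alarm})}\le\frac{32}{T_1\beta^2}\le\frac\eta\alpha.$$

Suppose that $w\in\mathcal L$. Then $w'\notin\mathcal L$ only after an alarm. The claim follows from $T\le T_1=\eta R\le\eta/\alpha$.

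It remains to treat $1\le m\le T_1$ with $w\notin\mathcal L$. Since $|w'|\le T_1=\eta R$, it suffices to prove $\mathbb P(\text{alarm})\ge R\alpha$. By rules 1 and 2, we may assume that the transcript is well formed. If it has $q\ge L_1$ instructions $+$, rule 3 gives probability at least $L_1\delta^4/2\ge R\alpha$.

Otherwise $L\le T_1+L_1$. Substitute the values of the numerals into (B4). By (B2) and independence, a test fires with probability at least
$$\delta^4C^{\sum_i\epsilon_it_i+c}.$$
Suppose that all these probabilities are below $R\alpha=RH\delta^4$. Then every equation holds with error below $e=\log_C(RH)$. By induction, the values in line $i$ differ from the exact recursion by less than $(2^{i+1}-1)e$. The last equation then gives
$$|(q+1)g(w)-P|<2^{L+1}e<1.$$
Thus $g(w)$ divides $P$, contradicting $w\notin\mathcal L$. ∎

## Appendix C: Proof of Theorem 1

**1) Parameters.** Fix $\varepsilon\in(0,1)$ and a nonempty finite set $\Lambda\subset(0,1]$. Put $\eta=\varepsilon^2$ and $T_0=\lceil\sqrt T\rceil$. Let $\mathcal L$ consist of the words $w\in(\mathcal D'\times\mathcal A)^T$ for which some $\ell\in\Lambda$ satisfies both of the following conditions:

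(i) At least $(\ell-\varepsilon)T_0$ of the first $T_0$ letters are knocks.

(ii) The empirical distribution of $w$ is within $\varepsilon$ of $\mathcal M_\ell$.

For $\ell\in\Lambda$ and $\mu\in\mathcal M_\ell$, a *sample word* has independent letters. Each of the first $T_0$ is a knock with probability $\ell$, and the others have law $\mu$. Choose $T$ so large that
$$T_0\le\varepsilon T/4,\qquad Te^{-2\varepsilon^2T_0}\le\varepsilon,$$
and every sample word lies outside $\mathcal L$ with probability at most $1/R$. This is possible because $R$ grows polynomially in $T$, whereas Hoeffding's bound decreases exponentially in $\sqrt T$, uniformly in $\ell$ and $\mu$.

Take the verifier and $\alpha$ from Lemma 1. Note that $\alpha\le\varepsilon^2/T$. Let $B$ be the largest length of an honest transcript, and put
$$G=T+\frac{k(B+1)}{\min\Lambda},\qquad\gamma=\frac\varepsilon G,\qquad\zeta=\frac{\alpha\gamma}{\varepsilon}\le\gamma.$$
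The resulting audit strategy has at most $2+K_0(3|\mathcal D'|+6)\le11K_0|\mathcal D'|$ states. Set $K=11K_0$. All constants in $O(\cdot)$ in this appendix are absolute.

**2) No other outcome is available.** Fix $\lambda$, any $\lambda$-strategy, and a horizon $t$. Close the episode in progress at time $t$ with an artificial $\mathsf{err}$.

Every PLAY stage is sampled with probability $\gamma$, independently of its pair. Hence
$$\mathbb E[\text{count vector of PLAY stages}]=\gamma^{-1}\,\mathbb E[\text{count vector of payload letters}].\tag{C1}$$
In particular, the expected numbers of payload letters and of SIGNAL stages are each at most $\gamma t$.

Call an episode *invalid* if the payload read in it is not in $\mathcal L$. Condition on the past at the start of an episode and on all later randomness except the verifier's coins. This determines the transcript that would be produced if the verifier did not stop early. Its coins have no effect on play before an alarm, so Lemma 1(b) applies to this transcript.

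Every real alarm except possibly the last is followed by an exit from PUNISH before time $t$. Including the artificial one, the expected number of alarms is thus at most $\zeta t+2$. Summing over episodes gives
$$\mathbb E[\text{number of payload letters in invalid episodes}]\le\frac{\varepsilon^2}{\alpha}(\zeta t+2)=\varepsilon\gamma t+o(t).\tag{C2}$$

Call an episode *lucky* if its payload belongs to $\mathcal L$, but only through values $\ell>\lambda+2\varepsilon$. Then at least $(\lambda+\varepsilon)T_0$ of its first $T_0$ letters are knocks. Given the past at the start of a PLAY period, the letter it yields is a knock with probability at most $\lambda$. So an episode that reaches PLAY is lucky with conditional probability at most $e^{-2\varepsilon^2T_0}$.

The expected number of episodes that reach PLAY is at most $\gamma t+1$. Therefore
$$\mathbb E[\text{number of payload letters in lucky episodes}]\le\varepsilon(\gamma t+1).\tag{C3}$$

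In the modes IDLE, LISTEN, and PUNISH, the conditional law of each pair lies in $x^\circ\otimes Y_\lambda$. By (C1)–(C3), the vector $t\nu_t$ is therefore a sum of three parts:

- a nonnegative multiple of a point of $x^\circ\otimes Y_\lambda$;
- a nonnegative combination of points within $\varepsilon$ of the sets $\mathcal M_\ell$ with $\ell\in\Lambda$ and $\ell\le\lambda+2\varepsilon$;
- a nonnegative vector of mass at most $3\varepsilon t+o(t)$.

Consequently, $O_\lambda$ lies within $O(\varepsilon)$ of
$$\operatorname{conv}\Big((x^\circ\otimes Y_\lambda)\cup\bigcup_{\ell\in\Lambda,\ \ell\le\lambda+2\varepsilon}\mathcal M_\ell\Big).\tag{C4}$$

**3) Every outcome in the menu is available.** Let $\ell\in\Lambda$, $\ell\le\lambda$, and $\mu\in\mathcal M_\ell$. Write $\mu=\sum_dp(d)\,e_d\otimes y_d$ with $y_d\in Y_\ell\subseteq Y_\lambda$. Put $\hat y=\ell e_{\hat a}+(1-\ell)\pi_a^*$.

In an *honest episode*, the attacker plays $\hat y$ until it knocks, and then follows Lemma 1(a). To send a symbol, it plays $\hat y$ when the counter names that symbol and $\pi_a^*$ otherwise. By Assumption 1, it never sends a wrong symbol. Each symbol takes at most $k/\ell$ stages in expectation.

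To produce the $i$th payload letter, it draws $d$ from $p$ and requests PLAY($d$). It then repeats $\hat y$ if $i\le T_0$, and $y_d$ otherwise. The SIGNAL stage reveals which pair was sampled, so the attacker can continue the honest transcript.

First consider the ideal process in which all alarms, including those from $\mathsf{err}$, are suppressed. Its episodes are independent and identically distributed, and their payloads are sample words. An episode has $T/\gamma$ PLAY stages in expectation, with expected count vector within $2T_0/\gamma$ of $(T/\gamma)\mu$. It has at most $G=\varepsilon/\gamma$ other stages in expectation. Its normalized expected count vector is thus within $O(\varepsilon)$ of $\mu$.

The probability that an ideal episode contains a suppressed alarm is at most
$$\alpha+\frac1R\,R\alpha+\zeta G=3\alpha.\tag{C5}$$

The attacker need not notice alarms. It repeats a cycle of fixed length. It first plays $\pi_a^*$ for $S$ stages, and then runs honest episodes for $Z$ stages, where
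$$S=\Big\lceil\frac{\varepsilon^{2/3}}{\alpha\gamma}\Big\rceil,\qquad Z=\Big\lceil\frac{\varepsilon^{1/3}}{\alpha\gamma}\Big\rceil.$$
If an observation is inconsistent with the ideal process, it plays $\pi_a^*$ for the rest of the cycle.

Without knocks, IDLE is absorbing. It is reached from any state in expected time at most $1/\gamma+1+2/\zeta\le4/\zeta$. By Markov's inequality, the second part of a cycle starts in IDLE except with probability $4\varepsilon^{1/3}$.

Let $I$ be the number of ideal episodes begun in these $Z$ stages. From any point of an episode, its expected remaining length is at most $T/\gamma+G\le2T/\gamma$, which is $O(\varepsilon Z)$. Wald's identity gives $\mathbb EI\le\gamma Z/T+2$. It also shows that the ideal expected empirical distribution of the $Z$ stages is within $O(\varepsilon)$ of $\mu$.

By (C5), the real process departs from the ideal one with probability at most $3\alpha\,\mathbb EI=O(\varepsilon^{1/3})$. Also $S/Z=O(\varepsilon^{1/3})$. Hence every cycle, whatever its initial state, has expected empirical distribution within $O(\varepsilon^{1/3})$ of $\mu$. The same holds for every limit point of $\nu_t$.

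**4) Passing to the limit.** In each direction, the support function of $\mathcal M_\lambda$ is monotone in $\lambda$. Using a countable dense set of directions, we see that $\lambda\mapsto\mathcal M_\lambda$ is Hausdorff continuous or locally empty outside a countable set.

Choose increasing finite sets $\Lambda_j$ whose union is dense in $(0,1]$ and contains this countable set. Choose $\varepsilon_j\to0$ with $2\varepsilon_j$ smaller than every gap in $\Lambda_j$. Let $\pi_d^j$ be the strategy built from $\Lambda_j$ and $\varepsilon_j$.

If $\lambda\in\bigcup_j\Lambda_j$, then for large $j$ the set (C4) equals $\operatorname{conv}(\mathcal M_\lambda\cup(x^\circ\otimes Y_\lambda))$, and part 3 applies with $\ell=\lambda$. For any other $\lambda$, use continuity in (C4), and apply part 3 with the largest $\ell\in\Lambda_j$ below $\lambda$. Both inclusions follow. ∎

**Proof of Remark 1.** Run $\tau$ in the stages where $x^\circ$ was played, and pause it in the others. Only the contribution of these stages to (C4) changes. Divide them into consecutive blocks of a fixed large length. Each block is completed almost surely.

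Given the full past at its start, a block is a play of $\tau$ against a $\lambda$-strategy, because the rest of the system sees only the actions of $\tau$. Its expected empirical distribution is therefore within $\varepsilon$ of $Z_\lambda$. Summing over the blocks begun by time $t$ leaves a bounded error from the last block. ∎

## Appendix D: Proofs of Theorems 2 and 3

We first record a consequence of Theorem 1. Suppose that
$$\max_{x^\circ\otimes Y_\lambda}U_a<\max_{\mathcal M_\lambda}U_a.\tag{D1}$$
Let $\mu_j$ maximize $U_a$ on $O_\lambda(\pi_d^j)$. By the second inclusion, every limit point of $(\mu_j)$ lies in $\operatorname{conv}(\mathcal M_\lambda\cup(x^\circ\otimes Y_\lambda))$. By the first, it gives the attacker at least $\max_{\mathcal M_\lambda}U_a$. By (D1), it is therefore a maximizer of $U_a$ in $\mathcal M_\lambda$.

**Theorem 2.** By the minimax theorem, some $y\in Y_\lambda$ guarantees $v_\theta$ at every stage. Hence $\underline W_\theta\le\overline W_\theta\le V_\theta$ for every defender strategy.

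Suppose that $\max_{F_\lambda}U_a>v_\theta$. Mix an optimizer for $V_\theta$ with a small weight on a maximizer of $U_a$. This gives $\mu\in F_\lambda$ with $U_a(\mu)>v_\theta$ and $U_d(\mu)$ arbitrarily close to $V_\theta$. By Carathéodory's theorem in the plane of utilities, we may assume that $\mu$ uses at most three defender actions.

Let $\mathcal M_\ell=\{\mu\}$ for $\ell\ge\lambda$, and let it be empty otherwise. Choose $x^\circ$ attaining $v_\theta$. Then (D1) holds, so $\underline W_\theta(\pi_d^j)\to U_d(\mu)$ with at most $3K$ states.

If instead $\max_{F_\lambda}U_a=v_\theta$, the feasible set defining $V_\theta$ is a face of $F_\lambda$. The optimum is attained at a vertex $e_d\otimes y$, and always playing $d$ gives $\overline W_\theta=V_\theta$. ∎

**Theorem 3.** Choose $\kappa\in(0,1)$ with $\kappa(\max U_d-\min U_d)\le\varepsilon$. Apply Theorem 1 to the menu
$$\mathcal M_\lambda=(1-\kappa)O_\lambda(\pi_d)+\kappa F_\lambda.$$
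Condition (1) implies (D1). Every maximizer of $U_a$ on $\mathcal M_\lambda$ has the form $(1-\kappa)\mu+\kappa\mu'$, where $\mu$ maximizes $U_a$ on $O_\lambda(\pi_d)$. It thus gives the defender at least $\underline W_\theta(\pi_d)-\varepsilon$. ∎

## Appendix E: Proof of Theorem 4

Put $\Delta_0=U_a(d^*,a')-U_a(d^*,a^*)>0$. The positive constants below do not depend on the automaton. Since $\mu^*$ is the unique maximizer of a linear function on a polytope,
$$U_d(\mu^*)-U_d(\mu)\ge c_0\|\mu-\mu^*\|\qquad(\mu\in F_\lambda).\tag{E1}$$

**(a)** The attacker faces a finite Markov decision process whose actions are its intended moves. From a given initial state, the limiting expected state-action frequencies of arbitrary policies lie in the convex hull of those of deterministic stationary policies [14, Sec. 8.9]. So $\overline W_\theta$ is attained by such a policy that is optimal for the attacker. Some recurrent class reached with positive probability gives the defender at least $\overline W_\theta$.

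On this class, let $x_i$ be the defender's mixed action at state $i$, and $a_i$ the intended attack. Let $\mu_i$ be the law of the resulting pair and $\nu$ the stationary distribution. Put
$$l_i=U_d(\mu^*)-U_d(\mu_i),\qquad L=\sum_i\nu_il_i,\qquad g=\sum_i\nu_iU_a(\mu_i).$$
It suffices to show that $L\ge c/N$.

Since the class is irreducible, there is a function $h$ on it such that
$$D_i:=\mathbb E_i[h(\text{next state})]-h(i)=g-U_a(\mu_i).$$
By (E1), $\sum_i\nu_i|D_i|\le c_1L$.

Let $\xi_i(a)$ be the expected increment of $h$ at state $i$ given the realized attack $a$. Optimality implies
$$\xi_i(a_i)-\xi_i(a')\ge U_a(x_i\otimes e_{a'})-U_a(x_i\otimes e_{a_i}).\tag{E2}$$
Otherwise, intending $a'$ half of the time at $i$ would increase the attacker's average utility. This change leaves the class irreducible, because $a'$ already occurs as a lapse.

By (E1), there is $l_0>0$ such that $l_i\le l_0$ forces $a_i=a^*$ and makes the right side of (E2) at least $\Delta_0/2$. At such a state both $a^*$ and $a'$ have probability bounded below, so
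$$\mathbb E_i|h(\text{next state})-h(i)|\ge c_2.$$

If $L>l_0/2$, we are done. Otherwise these states have total mass at least $\frac12$, and one of them, say $i$, has $\nu_i\ge1/(2N)$. By Jensen's inequality, the function $|h-h(i)|$ has expected increment at least $-|D_j|$ at every state $j$. Its stationary expected increment is zero. Hence $0\ge\nu_ic_2-c_1L$, and $L\ge c_2/(2c_1N)$.

**(b)** Let $\mu$ be a limit point of $\nu_t$ under a $\lambda$-strategy $\pi_a$. Pass to a subsequence along which the expected frequencies of pairs (state, attack) converge. Then
$$\mu=\sum_q\nu(q)\,x_q\otimes y_q,\qquad y_q\in Y_\lambda,$$
and $\nu$ is stationary for the transition matrix obtained when $y_q$ is played at state $q$.

Compare this matrix with the one obtained when $y'=\lambda e_{a'}+(1-\lambda)\pi_a^*$ is played everywhere. Their entries agree within factors $\rho^{\pm1}$, so they have the same recurrent classes. Let $\nu'$ be the stationary distribution of the second matrix that gives each class the same mass as $\nu$ does.

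By the Markov chain tree theorem [15], the stationary probability of a state within a class is proportional to the total weight of the spanning trees directed to it. Each weight is a product of at most $N-1$ entries. Hence $\nu'\le\rho^{-2N}\nu$.

The attacker can follow $\pi_a$ until a late stage and then repeat $y'$. The probability of having entered each class converges to its mass under $\nu$. Since $O_\lambda$ is closed, it contains $\sum_q\nu'(q)\,x_q\otimes y'$. Writing $m(\mu)$ for the mass of $\mu$ on defender actions other than $d^*$, we obtain
$$\max_{O_\lambda}U_a\ge U_a(\mu^*)+\lambda\Delta_0-c_3\rho^{-2N}m(\mu).$$

This inequality is affine in $\mu$, so it holds for every $\mu\in O_\lambda$. Apply it to a maximizer $\mu$ of $U_a$. It gives $\lambda\Delta_0\le c_4\rho^{-2N}\|\mu-\mu^*\|$, and (E1) completes the proof. ∎
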